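# A Short Proof of Asymptotic Normality for the Paired Maximum Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paired maximum likelihood estimator (PMLE) estimates spatial autocorrelation from a sampled network in closed form. The main theorem of Zhou, Tu, Chen and Wang asserts that, in the Gaussian spatial autoregression, PMLE is asymptotically normal under a density condition and a sparsity condition. We prove that theorem with one matrix inequality and one Taylor expansion of a characteristic function. We also show that the two conditions, as printed in the accepted manuscript, are incompatible, so that the theorem holds vacuously. Our proof does not rely on this. It passes through a weaker condition, which we verify for local alternatives on networks with bounded follower counts and enough sampled edges, and for any fixed autocorrelation on a family of networks with growing degrees. In the second case the rate is slower than $\sqrt n$. For fixed positive autocorrelation and known error variance, no network satisfying the density condition has the stated $\sqrt n$ limit.

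**KEY WORDS:** Characteristic Function; Gaussian Quadratic Form; Paired Maximum Likelihood Estimator; Spatial Autocorrelation.

## 1. INTRODUCTION

Spatial autoregression is a standard model for responses that interact through a network (Ord, 1975; Lee, 2004). Its likelihood involves every node, whereas an analyst usually sees only a sample. Zhou, Tu, Chen and Wang (2015), hereafter ZTCW, addressed this difficulty with the paired maximum likelihood estimator (PMLE), which needs only the responses and degrees of connected sampled pairs. Later proposals include least squares (Huang et al., 2019) and subnetwork likelihood (Li et al., 2023).

Theorem 1 of ZTCW gives the limiting distribution of PMLE under two conditions, (A1) and (A2). Theirs is the only proof we know. It consists of a central limit lemma, a node-by-node calculation of the bias, a fourfold series for the variance, and a final normality step. Throughout, we refer to their accepted manuscript of June 27, 2015.

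We replace these steps by the study of one $n\times n$ matrix, the product of the symmetrized sampled weight matrix and the covariance of the sampled responses. Its eigenvalues determine the law of PMLE. A single inequality shows that it is close to the weight matrix itself, and the characteristic function then gives the center, variance and shape of the limit together. The fourfold series disappears, and so does the part of (A2) that was introduced to control it.

The tools are classical. The covariance series and its use in bounding the bias come from ZTCW. The eigenvalue representation of a Gaussian quadratic form is standard (Imhof, 1961) and was applied to Moran's $I$, a close relative of PMLE, by Tiefelsdorf and Boots (1995). Normal limits for quadratic forms were developed by de Jong (1987) and Kelejian and Prucha (2001). Ait Braham et al. (2026) use negligibility of the largest eigenvalue to treat Moran's $I$ on networks with independent Gaussian responses. We invoke none of these results. The proof needs only the characteristic function of $\chi^2_1$ and Lévy's continuity theorem.

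The short proof is our first contribution. The second concerns the scope of the theorem. Conditions (A1) and (A2) cannot hold together, and the one-line verification of this fact is, formally, already a proof of the theorem. Such a proof says nothing about the estimator. We therefore prove the limit under a weaker condition that can be met, and derive that condition from (A1) and (A2) by an inequality valid on every network.

Section 2 states the model and the results. Section 3 gives two examples, and Section 4 concludes. Appendices A and B contain the entire proof of the theorem. Appendices C and D prove the supplementary statements.

## 2. THE METHODOLOGY

### 2.1. Model Setup

Let $(a_{ij})$ be the $0$–$1$ adjacency matrix of a directed network on $N$ nodes, with $a_{ii}=0$. Put $d_i=\sum_j a_{ij}$ and $W=(w_{ij})$ with $w_{ij}=a_{ij}/d_i$. A row with $d_i=0$ is set to zero. The responses satisfy
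$$
\mathbb Y=\rho W\mathbb Y+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),\qquad |\rho|<1 .
$$
The sampled nodes are $1,\dots,n$, and their response vector is $\mathbb Y_1$. The network and the sample may change with $n$, and both are treated as given. We take $\sigma=1$, as the proof in ZTCW implicitly does. Corollary 1 covers unknown $\sigma$.

Let $M_{k,l}$ be the upper left $n\times n$ block of $W^k(W^l)^\top$. The rows of $W^k$ are nonnegative and sum to at most one, so every entry of $M_{k,l}$ lies in $[0,1]$. Write $V=M_{1,0}$ and $B=V+V^\top$; these are $W_{11}$ and $\mathbb W$ in ZTCW. Since $(I-\rho W)^{-1}=\sum_{k\ge0}\rho^kW^k$, the covariance of $\mathbb Y_1$ is
$$
S=I+\rho B+R,\qquad R=\sum_{k+l\ge2}\rho^{k+l}M_{k,l}. \tag{2.1}
$$
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm, and we set $\|M\|_{(n)}=\sum_{i,j\le n}|m_{ij}|$.

### 2.2. Paired Maximum Likelihood

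Put $\tau=\|B\|_F$, assumed positive, and $\omega_n=\tau^2/n$. The PMLE is
$$
\hat\rho_p=\frac{\sum_{i,j\le n}(w_{ij}+w_{ji})Y_iY_j}{\sum_{i,j\le n}(w_{ij}+w_{ji})^2}
=\frac{\mathbb Y_1^\top B\,\mathbb Y_1}{\tau^2}.
$$

### 2.3. The Asymptotic Properties

The conditions of ZTCW are the following.

**(A1) Density.** $\omega_n\to\omega$ for some constant $\omega>0$.

**(A2) Sparsity.** $\Delta=o(n^{1/2})$, where
$$
\Delta=\sup_{k\ge2}\|W^k\|_{(n)}+\sup_{k,l\ge1}\|W^k(W^l)^\top\|_{(n)}
+\sup_{k_1,\dots,k_4\ge1}\|W^{k_2}(W^{k_3})^\top W^{k_4}(W^{k_1})^\top\|_{(n)} .
$$

The last supremum plays no role below and may be deleted. Our argument passes through a third condition.

**(A3) Small Perturbation.** $\|B\|+\|B(S-I)\|_F+|\mathrm{tr}(BR)|=o(\tau)$.

The first term prevents one eigenvalue from dominating. The second controls the effect of dependence on the variance. The third controls the bias, which equals $\mathrm{tr}(BR)/\tau^2$.

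**Theorem 1.** *Consider the Gaussian model of Section 2.1 with $\sigma=1$.*

*(i) Under (A3), $\sqrt{n\omega_n}\,(\hat\rho_p-\rho)\xrightarrow{d}N(0,2)$. Here $\rho$ may depend on $n$.*

*(ii) For fixed $\rho\in(-1,1)$, (A1) and (A2) imply (A3), and hence $\sqrt n(\hat\rho_p-\rho)\xrightarrow{d}N(0,2/\omega)$.*

Part (ii) is the theorem of ZTCW. Our proof also avoids two gaps in their normality step. That step uses $\lambda_{\max}(B)\le2$, whereas $\lambda_{\max}(B)\ge\sqrt{n-1}$ if nodes $2,\dots,n$ follow only node 1. It also applies a lemma about standard normal vectors to the correlated vector $\mathbb Y_1$.

For applications, ZTCW rescale the data so that $\hat\sigma_Y^2=\mathbb Y_1^\top\mathbb Y_1/n$ equals one. This gives the scale-invariant estimator $\tilde\rho_p=\hat\rho_p/\hat\sigma_Y^2$.

**Corollary 1.** *For any $\sigma>0$, Theorem 1(ii) holds for $\tilde\rho_p$. So does Theorem 1(i), provided that $S$ and $R$, as defined by (2.1), also satisfy*
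$$
(1+|\rho|\tau)\,(|\mathrm{tr}R|+\|S\|_F)=o(n). \tag{2.2}
$$

### 2.4. The Scope of the Conditions

The next result explains why part (i) is the form of the theorem to use.

**Proposition 1.** *(i) Every network satisfies $n\omega_n\le4\Delta$. Hence (A1) and (A2) are incompatible.*

*(ii) Let $\sigma=1$, fix $\rho\in(0,1)$, and assume (A1). Then $\sqrt n(\hat\rho_p-\rho)$ does not converge in distribution to $N(0,2/\omega)$.*

Part (i) comes from the diagonal of $WW^\top$, so one might try to leave the diagonal out of $\|\cdot\|_{(n)}$. Part (ii) shows that, for $\hat\rho_p$ with fixed positive $\rho$, no change to (A2) alone gives a true and nonvacuous statement. This agrees with the finding of Li et al. (2007) that Moran's $I$ estimates $\rho$ well only near zero.

## 3. ANALYTICAL STUDIES

We verify (A3) in two settings. The first keeps (A1) and lets $\rho$ tend to zero. The second keeps $\rho$ fixed and lets $\omega_n$ tend to zero.

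### 3.1. Local Alternatives

Assume (A1), and suppose that the column sums of $W$ are at most a constant $C$, as happens when follower counts are bounded. Let $\rho=o(n^{-1/4})$. Then $\|W\|\le\sqrt C$, and (2.1) gives
$$
\|B\|=O(1),\qquad \|S-I\|=O(|\rho|),\qquad \|R\|=O(\rho^2).
$$
Since $|\mathrm{tr}(BR)|\le\tau\sqrt n\,\|R\|$, the three terms in (A3) are $O(1)$, $O(|\rho|\tau)$ and $O(\rho^2\sqrt n\,\tau)$. Each is $o(\tau)$. The left side of (2.2) is $o(n^{3/4})$.

Thus the limit $N(0,2/\omega)$ at rate $\sqrt n$ holds for both $\hat\rho_p$ and $\tilde\rho_p$. On such networks this justifies the $Z$-test of $\rho=0$ used by ZTCW.

### 3.2. Fixed Autocorrelation

Fix $\rho\in(-1,1)$, let $n$ be even, and put $d=\lceil n^{1/3}\rceil$. Take $n/2$ disjoint copies of the $d$-dimensional hypercube, with all edges mutual, and sample two adjacent nodes from each copy. Then $B$ and $R$ are block diagonal with $2\times2$ blocks, $\|B\|=2/d$, and $\tau=2\sqrt n/d$.

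Let $p_k=(W^k)_{ii}$ be the return probability of the random walk. It vanishes for odd $k$. It is nonincreasing along even $k$, because $W$ is symmetric with spectrum in $[-1,1]$. Counting closed walks gives $p_2=1/d$ and $p_4\le3/d^2$. By symmetry, $(W^k)_{ij}=p_{k+1}$ for adjacent $i$ and $j$.

The matrix $R$ is a submatrix of $\sum_{k\ge2}(k+1)\rho^kW^k$. Its diagonal entries are therefore $O(d^{-1})$ and its other entries are $O(d^{-2})$. After division by $\tau$, the three terms in (A3) are $n^{-1/2}$, $O(d^{-1})$ and $O(\sqrt n/d^2)$, all of which tend to zero. The left side of (2.2) is $O(n^{5/6})$. Hence
$$
n^{1/6}(\hat\rho_p-\rho)\xrightarrow{d}N(0,1/2),
$$
and likewise for $\tilde\rho_p$. Slower rates under growing degrees also occur for maximum likelihood (Lee, 2004).

## 4. CONCLUSION

The limit theorem for PMLE follows from comparing $BS$ with $B$ and expanding a characteristic function. The printed hypotheses are never met, but the standard error $\{2/(n\omega_n)\}^{1/2}$ proposed by ZTCW is valid under (A3) when $\sigma=1$, and under (A3) and (2.2) for standardized data.

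Two questions remain. Condition (A3) involves unobserved edges, so sampling designs that guarantee it would be useful. We have also not determined whether Proposition 1(ii) extends to negative $\rho$ or to $\tilde\rho_p$.

## APPENDIX

### Appendix A. A Useful Lemma

**Lemma 1.** *For every network, with $c=(1-|\rho|)^{-2}$,*
$$
\|B\|+\|B(S-I)\|_F+|\mathrm{tr}(BR)|\le10\,c\,(1+\Delta).
$$

*Proof.* The entries of $M_{k,l}$ lie in $[0,1]$, so $\|M_{k,l}\|_F^2\le\|M_{k,l}\|_{(n)}\le\Delta$ whenever $k+l\ge2$. Summing the series in (2.1) gives
$$
\|R\|_F\le c\Delta^{1/2},\qquad \|R\|_{(n)}\le c\Delta. \tag{A.1}
$$
Entrywise, $0\le V^2\le M_{2,0}$ and $0\le VV^\top\le M_{1,1}$. Also $\|V^\top V\|_F=\|VV^\top\|_F$. Expanding $B^2=(V+V^\top)^2$, we obtain
$$
\|B\|^2\le\|B^2\|_F\le2\|V^2\|_F+2\|VV^\top\|_F\le4\Delta^{1/2}.
$$
Finally, $B(S-I)=\rho B^2+BR$, and the entries of $B$ lie in $[0,2]$. The quantity to be bounded is therefore at most
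$$
\|B\|+\|B^2\|_F+\|B\|\,\|R\|_F+2\|R\|_{(n)}
\le2\Delta^{1/4}+4\Delta^{1/2}+2c\Delta^{3/4}+2c\Delta\le10\,c\,(1+\Delta).\qquad\square
$$

### Appendix B. Proof of Theorem 1

(i) Diagonalize the symmetric matrix $S^{1/2}BS^{1/2}/\tau$, and call its eigenvalues $\lambda_1,\dots,\lambda_n$. Then $\tau\hat\rho_p$ has the law of $\sum_j\lambda_jZ_j^2$, where the $Z_j$ are independent standard normal variables. The $\lambda_j$ are also the eigenvalues of the similar matrix
$$
BS/\tau=B/\tau+H,\qquad H=B(S-I)/\tau .
$$
Here $\|B/\tau\|_F=1$, and $\|H\|_F\to0$ by (A3). Using (2.1), $\mathrm{tr}B=0$, the Cauchy–Schwarz inequality and (A3), we get
$$
\begin{aligned}
\textstyle\sum_j\lambda_j-\rho\tau&=\mathrm{tr}(BR)/\tau\to0,\\
\textstyle\big|\sum_j\lambda_j^2-1\big|&\le2\|H\|_F+\|H\|_F^2\to0,\\
\max_j|\lambda_j|&\le\|B\|/\tau+\|H\|_F\to0 .
\end{aligned}
$$
In particular $\sum_j|\lambda_j|^3\to0$. Now $-\tfrac12\log(1-2\mathrm ix)=\mathrm ix-x^2+O(|x|^3)$. For each real $s$, the characteristic function of $\tau(\hat\rho_p-\rho)$ therefore satisfies
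$$
\begin{aligned}
\phi_n(s)&=e^{-\mathrm is\rho\tau}\prod_j(1-2\mathrm is\lambda_j)^{-1/2}\\
&=\exp\Big\{\mathrm is\Big(\sum_j\lambda_j-\rho\tau\Big)-s^2\sum_j\lambda_j^2+O\Big(\sum_j|\lambda_j|^3\Big)\Big\}\to e^{-s^2}.
\end{aligned} \tag{A.2}
$$
Lévy's continuity theorem gives the limit $N(0,2)$.

(ii) By Lemma 1 and (A2), the left side of (A3) is $o(\sqrt n)$. By (A1), $\tau/\sqrt n\to\sqrt\omega>0$. So (A3) holds, and the stated limit follows from (i). $\square$

### Appendix C. Proof of Proposition 1

(i) The diagonal of $WW^\top$ is counted in $\Delta$, so
$$
n\omega_n=\|V+V^\top\|_F^2\le4\|V\|_F^2\le4\sum_{i\le n}(WW^\top)_{ii}\le4\Delta .
$$

(ii) For $\rho>0$, (2.1) gives $BS\ge B+\rho B^2\ge0$ entrywise. Moreover, $\mathrm{tr}B^3\ge0$, and $\mathrm{tr}B^4\ge\tau^4/n$ by the Cauchy–Schwarz inequality. Hence
$$
\sum_j\lambda_j^2=\tau^{-2}\,\mathrm{tr}\{(BS)^2\}\ge1+\rho^2\tau^{-2}\,\mathrm{tr}B^4\ge1+\rho^2\omega_n .
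$$
The product formula in (A.2) holds without (A3), and it yields
$$
|\phi_n(s)|^{-4}=\prod_j(1+4s^2\lambda_j^2)\ge1+4s^2(1+\rho^2\omega_n).
$$
If the stated limit held, then $\phi_n(s)\to e^{-s^2}$, and so $e^{4s^2}\ge1+4s^2(1+\rho^2\omega)$ for every $s$. This fails for small $s\ne0$. $\square$

### Appendix D. Proof of Corollary 1

By scale invariance we may take $\sigma=1$. Then $\hat\sigma_Y^2-1$ has mean $\mathrm{tr}R/n$ and variance $2\|S\|_F^2/n^2$. Under (2.2), it follows that $(1+|\rho|\tau)(\hat\sigma_Y^2-1)\to0$ in probability. Slutsky's theorem now applies to
$$
\tau(\tilde\rho_p-\rho)=\frac{\tau(\hat\rho_p-\rho)-\rho\tau(\hat\sigma_Y^2-1)}{\hat\sigma_Y^2}.
$$
It remains to check that, for fixed $\rho$, (A2) alone implies (2.2). Proposition 1(i) gives $\tau=o(n^{1/4})$. By (2.1) and (A.1),
$$
|\mathrm{tr}R|+\|S\|_F\le c\Delta+\sqrt n+\tau+c\Delta^{1/2}=O(\sqrt n).
$$
The left side of (2.2) is thus $o(n^{3/4})$. $\square$
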